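# Rounding Saves Coordinates: The Limits of Sparsification in Event-Triggered Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how few coordinates an event-triggered, compressed algorithm such as SPARQ-SGD can transmit. Each node must keep its neighbors' copy of its model within a triggering radius. We compare the number of coordinates it sends with the best schedule in hindsight for a radius $\alpha$ times smaller. For sparsifiers that send exact values and break ties uniformly, we prove that the optimal competitive ratio in dimension $d$ is $d^{p(\alpha)/2+o(1)}$, with an explicit positive exponent for every $\alpha>2$. The Top$_k$ and SignTop$_k$ rules of SPARQ-SGD have no finite ratio when $k\ll d/\alpha^2$. In contrast, for fixed $\alpha\ge6$, sampling coordinates and rounding their values to powers of three gives ratio $O(\log d)$, which is optimal among all online rules. Thus quantization can reduce the overhead in the *number* of transmitted coordinates from polynomial to logarithmic. The $O(1/\sqrt{nT})$ convergence rate is preserved.

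## 1 Introduction

Communication is a main cost of decentralized training. SPARQ-SGD, due to Singh, Data, George and Diggavi [SDGD19], reduces it by combining sparsification, quantization and event triggering. Every node has a public copy of its model, held by its neighbors. When the model and the copy are too far apart, the node transmits a compressed version of their difference.

The theorems of [SDGD19] show that this leaves the leading term of the convergence rate unchanged. They do not quantify what the trigger saves. They also see the compressor only through its one-step error, by which measure Top$_k$ is the best $k$-sparse message and quantization can only hurt.

We ask how close such a scheme can come to the least communication that its trajectory requires. The answer reverses this ranking. An exact value carries the momentary fluctuation of the model into the copy, and later messages must remove it. Those messages carry new fluctuations, so the repairs multiply. A coarsely rounded value can also be a mistake, but one later message can cancel it exactly.

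**Related work.** SPARQ-SGD builds on sparsification with memory [SCJ18], compressed gossip [KSJ19] and composed operators [BDKD19]. Recent analyses of event triggering [ZYN+26] and error feedback [BTD26] concern convergence rates. Sahu et al. [SDA+21] show that hard thresholding minimizes the total compression error under a budget, in a simplified model where the vectors to be compressed are fixed in advance. In our problem each message changes the later inputs, and thresholding is polynomially suboptimal.

The comparison with an offline tracker comes from Yi and Zhang [YZ09], who count whole messages. Applied to coordinates, bounds of that kind lose a factor $d$. Bhattacharya et al. [BBLS23] obtain logarithmic competitive ratios for fractional packing and covering problems with relaxed constraints. In our setting their approach would maintain a distribution over the values of each coordinate, whereas a compression operator sees only the current difference. We know of no earlier separation between exact and quantized sparsification in the number of coordinates sent.

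Several of our ingredients are known. Sampling by magnitude appears in [WWLZ18], and rounding to powers of two is used in [HHH+19] to shorten messages. Making each mistake reversible in one step is the idea of noisy search with backtracking [FRPU94]. Our sum over comparison sequences follows the analysis of shifting experts [HW98].

**Contributions.** For fixed $\alpha$, we prove the following competitive ratios.

| Rule | Ratio |
|---|---|
| Top$_k$ or SignTop$_k$ with a trigger, $d>(4\alpha^2+1)k$ | infinite |
| Deterministic, sign-symmetric operators that enlarge no entry | at least $d^{1/\alpha^2}/e$ |
| Best exact sparsifier, $\alpha>2$ | $d^{p(\alpha)/2+o(1)}$ |
| Sampling and rounding, $\alpha\ge6$ | $\Theta(\log d)$, which is optimal |

The main results are the exact exponent in the third row and its separation from the fourth.

**Paper organization.** Section 2 gives the model and the algorithm. Section 3 states the results, and Section 4 outlines their proofs. Section 5 gives examples. Complete proofs are in the appendix.

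## 2 Our Algorithm: Sampling and Rounding

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries.

**Event-triggered communication.** We consider SPARQ-SGD with a fixed stepsize $\eta$ and a fixed threshold $c>0$. After every $H$ local gradient steps, node $i$ compares its model $x_i$ with its copy $\hat x_i$. If $\|x_i-\hat x_i\|>\sqrt c\,\eta$, it sends a compressed difference, which is added to $\hat x_i$. Each node then adds the consensus term $\gamma\sum_jw_{ij}(\hat x_j-\hat x_i)$ to its model.

Fix one node, and let $x_1,\dots,x_N\in\mathbb R^d$ now denote its models at the successive checks. We measure lengths in units of $\theta=\sqrt c\,\eta/\alpha$, so the triggering radius is $\alpha$. Because of the consensus step, this *trajectory* is adaptive: $x_t$ may depend on the past, but not on future random choices.

**Definition 1 (Encoder).** An encoder starts from $\hat x_0=0$ and chooses $\hat x_t$ after seeing $x_t$. It has *slack* $\alpha$ if $\|x_t-\hat x_t\|\le\alpha$ always holds. Its *residual* at time $t$ is $v=x_t-\hat x_{t-1}$. It is an *operator* if $\hat x_t=\hat x_{t-1}+\mathcal C(v)$ for a fixed, possibly randomized map $\mathcal C$.

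**Definition 2 (Competitive ratio).** Let
$$\mathrm{Cost}=\sum_t\|\hat x_t-\hat x_{t-1}\|_0,\qquad \mathrm{OPT}=\min\sum_t\|y_t-y_{t-1}\|_0,$$
where the minimum is over *comparators* with $y_0=0$ and $\|x_t-y_t\|\le1$ for all $t$. An encoder is $\rho$-competitive if $\mathbb E\,\mathrm{Cost}\le\rho\,\mathbb E\,\mathrm{OPT}+A$ on every adaptive trajectory, with $A$ independent of the trajectory and of $N$. Its *ratio* is the infimum of such $\rho$.

For $\alpha\ge2$, sending the whole residual at each trigger is $d$-competitive, since the comparator must change between consecutive triggers.

**Definition 3 (Exact sparsifier).** An exact sparsifier is an encoder that chooses a set $S\subseteq[d]$ at each time and sends $v_j$ for $j\in S$. Given the past and $x_t$, the law of $S$ must be invariant under all permutations of coordinates that fix $v$.

The last condition says that ties are broken uniformly. The definition allows memory, any triggering rule and any message size. It covers thresholding, sampling by magnitude without rescaling, and Top$_k$ or Rand$_k$ with adaptively chosen $k$.

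For $a\ne0$, let $Q(a)=\operatorname{sign}(a)3^e$, where $e$ is the integer with $\frac23 3^e\le|a|<2\cdot3^e$. This is a nearest signed power of three, and $|a-Q(a)|\le|a|/2$.

**Algorithm 1** (versions EXACT($p$) and ROUND). Given the residual $v$, repeat the following *draw* while $\|v\|>\alpha$.

1. If some $|v_j|\ge6$, choose such a $j$ uniformly and set $w=v_j$.
2. Otherwise:
   - EXACT($p$): choose $j$ with probability proportional to $|v_j|^{2-p}$, and set $w=v_j$.
   - ROUND: among the entries with $|v_j|\ge d^{-1/2}$, choose $j$ with probability proportional to $v_j^2$, and set $w=Q(v_j)$.
3. Send $(j,w)$, add $w$ to coordinate $j$ of the copy, and subtract $w$ from $v_j$.

Both versions terminate. Each draw of EXACT($p$) zeroes an entry, and each draw of ROUND lowers $\|v\|^2$ by at least $3/(4d)$. Both are operators with slack $\alpha$.

## 3 Main Results

For $\alpha>2$, define
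$$g_p(s)=|1-s|^p-|s|^p,\qquad R_\alpha(s)=\frac{1-\alpha^2s^2}{\alpha^2-1},$$
$$p(\alpha)=\min\{p\in(0,1]:\ g_p\ge R_\alpha\text{ on }[0,\tfrac12]\}.$$
Let $p_0\approx0.458$ be the root of $p2^{-p}=1/3$ in $(0,1)$. Lemma 1 shows that $0<p(\alpha)<p_0$.

**Theorem 1 (Exact values).** *Fix $\alpha>2$. The optimal ratio of exact sparsifiers with slack $\alpha$ is $d^{p(\alpha)/2+o(1)}$. More precisely, with constants depending only on $\alpha$ and $p$:*

*(a) If $0<p<p(\alpha)$, every such sparsifier has ratio $\Omega\big((\sqrt d/\log d)^p\big)$.*

*(b) If $p(\alpha)<p<p_0$, then EXACT($p$) is such a sparsifier and has ratio $O(d^{p/2}\log d)$.*

**Theorem 2 (Rounded values).**

*(a) For $\alpha\ge6$ and $d\ge2$, ROUND satisfies $\mathbb E\,\mathrm{Cost}\le C\log d\cdot\mathbb E\,\mathrm{OPT}$, where $C$ is an absolute constant.*

*(b) Let $\alpha\ge1$, $b=\lceil64\alpha^2\rceil$ and $d\ge2b$. Every encoder with slack $\alpha$ has ratio at least $\frac14\lfloor\log_b(d/2)\rfloor$.*

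Rounding a deterministic selection does not achieve this.

**Theorem 3 (Deterministic operators).** *Let $\alpha\ge1$ and $d\ge e^{\alpha^2}$. Let $\mathcal C$ be a deterministic operator with slack $\alpha$ that commutes with sign changes of coordinates and satisfies $|v_j-\mathcal C(v)_j|\le|v_j|$ for all $v,j$. Then its ratio is at least $d^{1/\alpha^2}/e$.*

We now return to optimizing $f=\frac1n\sum_if_i$.

**Assumptions.** Each $f_i$ has an $L$-Lipschitz gradient, and $f\ge f^*$. The nodes sample independently. Their stochastic gradients are unbiased, with variance at most $\sigma^2$ and second moment at most $G^2$. The matrix $W=(w_{ij})$ is symmetric and doubly stochastic, with absolute spectral gap $\delta>0$. All nodes start at the same point, and $\bar x^{(t)}$ is their average after $t$ gradient steps.

**Corollary 1.** *Run SPARQ-SGD with ROUND, $\alpha=6$, $\gamma=1$ and $\eta=\sqrt{n/T}$ for $T\ge64nL^2$ iterations. Then*
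$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\frac{4(f(\bar x^{(0)})-f^*+L\sigma^2)}{\sqrt{nT}}+\frac{3nL^2(HG+2\sqrt c)^2}{\delta^2T}.$$
*Each node sends $O(\log d)\,\mathbb E\,\mathrm{OPT}$ coordinates in expectation to each neighbor, where $\mathrm{OPT}$ refers to its own trajectory.*

**Remark 1 (Size of the exponent).** The exponent $p(\alpha)/2$ tends to $p_0/2\approx0.229$ as $\alpha\downarrow2$, and is asymptotic to $1/(2\alpha^2\ln\alpha)$ as $\alpha\to\infty$. At $\alpha=6$ it is about $0.005$. The separation between Theorems 1 and 2 is therefore asymptotic in $d$. The failure of Top$_k$ in Section 5 already occurs in moderate dimension.

**Remark 2 (The benchmark).** OPT is evaluated on the trajectory that actually occurs. We do not compare with the trajectory that another encoder would have produced. The trajectory in Theorem 1(a) reacts to earlier messages, and both upper bounds hold against such trajectories. The other lower bounds use trajectories chosen in advance.

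## 4 Proof Outlines

Given a comparator point $y$, split the residual as
$$v=u+z,\qquad u=y-\hat x,\qquad z=x-y.$$
The part $u$ is worth sending, and $z$ is a fluctuation that the comparator ignores. The encoder does not know this split.

### 4.1 Proof Outline of Theorem 1

Sending $v_j$ exactly replaces $u_j$ by $-z_j$. This lowers $\sum_j|u_j|^p$ by $|v_j|^pg_p(z_j/v_j)$. When the trigger fires, $\|z\|^2/\|v\|^2<\alpha^{-2}$. The next lemma identifies the values of $p$ for which this guarantees progress.

**Lemma 1 (The critical exponent).** *Let $\alpha>2$.*

*(i) We have $0<p(\alpha)<p_0$. Moreover, $p(\alpha)\to p_0$ as $\alpha\downarrow2$, and $p(\alpha)\sim1/(\alpha^2\ln\alpha)$ as $\alpha\to\infty$.*

*(ii) If $p(\alpha)<p<p_0$, there is $\alpha'\in(2,\alpha)$ with $g_p\ge R_{\alpha'}$ on all of $\mathbb R$.*

*(iii) If $0<p<p(\alpha)$, there are $\tau\in(0,\frac12)$ and a rational $\beta\in(0,1)$ such that the variable $\xi$, equal to $1$ with probability $\beta$ and to $\tau$ otherwise, satisfies*
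$$\mathbb E\,g_p(\xi)\le0,\qquad \mathbb E\,\xi^2<\alpha^{-2}.$$
*We may take $\tau$ and $1-\tau$ to be integer powers of a common $\mu\in(0,1)$.*

For the lower bound, the trajectory realizes $\xi$ as the ratio $z_j/v_j$. It mixes real errors with decoys that have the same residual, so the sparsifier selects them at the same rate. Apart from a correction for large entries, the potential can then fall in expectation only through entries of size about $d^{-1/2}$. Each unit of potential therefore costs about $d^{p/2}$ transmissions.

For the upper bound, part (ii) gives progress against any fixed $y$. The optimal comparator, however, depends on future draws. The following lemma handles this.

**Lemma 2 (From progress to a competitive ratio).** *Let $0<\epsilon\le\frac14$ and $0<\nu\le1$. Let $\phi:\mathbb R\to[0,\infty)$ satisfy $\phi(0)=0$, and suppose $K=\nu+\sup_{|a|\le8}\phi(a)$ is finite. Suppose that every draw $(j,w)$ in step 2 of Algorithm 1 satisfies*
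$$\mathbb E\exp\big(\phi(u_j-w)-\phi(u_j)\big)\le e^{-\nu}\tag{1}$$
*for each fixed $u$ with $\|v-u\|\le1+\epsilon$. Then, on every adaptive trajectory,*
$$\mathbb E\,\mathrm{Cost}\le\frac2\nu\Big(K+\ln\frac{4d^{3/2}}{\epsilon\nu}\Big)\mathbb E\,\mathrm{OPT}.$$

### 4.2 Proof Outline of Theorem 2

Here the potential counts the nonzero balanced ternary digits of the entries of $u$, to precision about $d^{-1/2}$. Sending a signed power of three changes this count by exactly one. It lowers the count whenever $|z_j|<|v_j|/4$. Sampling in proportion to $v_j^2$ makes this more likely than not, so Lemma 2 applies.

For the lower bound, the comparator moves a coordinate directly to its final value, while the trajectory reveals that value one digit at a time.

## 5 Examples

### 5.1 The operators of SPARQ-SGD

Top$_k$ keeps the $k$ entries of largest magnitude. SignTop$_k$ also replaces their magnitudes by their mean. In [SDGD19] the operator is applied once per trigger.

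**Example 1.** Let $d>(4\alpha^2+1)k$. Let $r$ have norm $\alpha$, with equal entries on the last $d-k$ coordinates and zeros elsewhere. Let $s$ have norm $\frac12$, with equal entries on the first $k$ coordinates and zeros elsewhere. Set $x_t=r+s$ for odd $t$ and $x_t=r$ for even $t$.

The nonzero entries of $s$ are larger than those of $r$. By induction, the residual is always $r\pm s$, the trigger fires, and both operators send $\pm s$. Hence $\mathrm{Cost}=kN$. The comparator $y_t=r$ gives $\mathrm{OPT}\le d$, so the ratio is infinite. For $\alpha\ge6$, ROUND has expected cost $O(d\log d)$ on this trajectory, for every $N$.

### 5.2 Trajectories of smooth objectives

The assumptions of Section 3 do not exclude such trajectories.

**Proposition 1.** *Fix $n,c,\alpha$, points $x_1,\dots,x_N\in\mathbb R^d$, and $\zeta>0$. For all large $H$, with $T=NH$ and $\eta=\sqrt{n/T}$, there is a smooth, compactly supported $f:\mathbb R^{d+1}\to\mathbb R$ with $L,G\le1$ such that gradient descent from the origin is at $\theta(x_t,\zeta t)$ after $tH$ steps, for each $t\le N$.*

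Give all nodes this objective, exact gradients and the same deterministic encoder. Their copies agree, so the consensus term vanishes. The encoder then sees the prescribed trajectory with one arbitrarily small extra coordinate.

This coordinate does not affect Example 1. Nor does it affect Theorem 1(a) for deterministic sparsifiers, such as thresholding. Restricted to the first $d$ coordinates, such an encoder is still an exact sparsifier, and the comparator in our proof has error bounded away from $1$.

## 6 Conclusion

We found the exact polynomial overhead of event-triggered sparsification with exact values. Sampling and rounding reduces this overhead to the optimal logarithm, with no state beyond the copy that SPARQ-SGD already stores. We have not determined the smallest slack at which an operator can have logarithmic ratio, or the exact exponent for deterministic operators.

## A Some Helpful Facts

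**Fact 1.** For $|a|\le1$, we have $e^a\le1+a+a^2$. For $0<p\le1$, we have $\big||a|^p-|b|^p\big|\le|a-b|^p$, and hence $|g_p|\le1$.

**Fact 2** ([Hoe63, Theorem 4]). Let $X$ and $Y$ be sums of $k$ uniform samples from a finite list of reals, taken without and with replacement respectively. Then $\mathbb E\,\psi(X)\le\mathbb E\,\psi(Y)$ for every continuous convex $\psi$.

**Fact 3.** Every integer $m$ has a unique base-three expansion with digits in $\{-1,0,1\}$. Let $\mathrm{wt}(m)=\mathrm{wt}(-m)$ count its nonzero digits. For every integer $k\ge0$:

(i) $|\mathrm{wt}(m\pm3^k)-\mathrm{wt}(m)|=1$.

(ii) If $\frac12 3^k<m<\frac52 3^k$, then $\mathrm{wt}(m-3^k)=\mathrm{wt}(m)-1$.

*Proof.* Adding $3^k$ turns a possibly empty run of digits $1$ into digits $-1$, and then raises the next digit from $-1$ to $0$ or from $0$ to $1$. Subtraction is symmetric.

For (ii), write $m=a3^k+r$ with $a\in\{1,2\}$ and $|r|<3^k/2$. The number $r$ uses only the lowest $k$ digits, and $\mathrm{wt}(2),\mathrm{wt}(1),\mathrm{wt}(0)$ equal $2,1,0$. ∎

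## B Omitted Details from Sections 3–5

### B.1 Proof of Lemma 1

We start with three observations.

First, $R_\alpha(s)=\frac{1-s^2}{\alpha^2-1}-s^2$ is strictly decreasing in $\alpha$ for $|s|<1$. We use this formula for $\alpha=2$ as well.

Second, for $0<s<\frac12$, the value $g_p(s)$ is strictly increasing in $p\in(0,1]$. Indeed,
$$\partial_pg_p(s)=s^p\ln\tfrac1s-(1-s)^p\ln\tfrac1{1-s}>0,$$
because $s^{p-1}\ge(1-s)^{p-1}$ and $s\ln\frac1s>(1-s)\ln\frac1{1-s}$. The last inequality holds since the difference is strictly concave on $(0,\frac12)$ and vanishes at both ends.

Third, for $w\in[0,1]$ the binomial series gives
$$g_p\big(\tfrac{1-w}2\big)=-g_p\big(\tfrac{1+w}2\big)=\sum_{k\text{ odd}}c_kw^k,\qquad c_k=2^{1-p}\tbinom pk\ge0,\qquad\sum_{k\text{ odd}}c_k=1.\tag{2}$$
Here $c_1=2p2^{-p}$ increases with $p$ and equals $\frac23$ at $p_0$. Also $R_2(\frac{1\mp w}2)=(\pm2w-w^2)/3$.

**(i)** By (2), $g_{p_0}\ge R_2>R_\alpha$ on $[0,\frac12]$. By compactness, $g_p\ge R_\alpha$ there for some $p<p_0$ too. At $s=1/(2\alpha)$ this inequality fails for small $p$. So the minimum defining $p(\alpha)$ exists and lies in $(0,p_0)$.

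If $p<p_0$, then (2) gives $g_p(s)<R_2(s)$ for some $s$ just below $\frac12$. The same holds with $R_\alpha$ when $\alpha$ is near $2$. Hence $p(\alpha)\to p_0$.

For large $\alpha$, use $g_p(s)\le p\ln(1/s)$ at $s=1/(\alpha\ln\alpha)$. This gives $p(\alpha)\ge(1-o(1))/(\alpha^2\ln\alpha)$. Conversely, $R_\alpha\le1/(\alpha^2-1)$ everywhere, and $R_\alpha\le0\le g_p$ on $[1/\alpha,\frac12]$. For $0\le s\le1/\alpha$,
$$g_p(s)\ge g_p(1/\alpha)\ge\alpha^{-p}p\ln(\alpha-1).$$
Thus $p=(1+\epsilon)/(\alpha^2\ln\alpha)$ is feasible for each fixed $\epsilon>0$ and all large $\alpha$.

**(ii)** We have $g_p>R_\alpha$ on $(0,\frac12)$ by monotonicity in $p$, and at the endpoints by inspection. By compactness, $g_p\ge R_{\alpha'}$ on $[0,\frac12]$ for some $\alpha'\in(2,\alpha)$.

For $s=\frac{1+w}2\in[\frac12,1]$, equation (2) and $c_1\le\frac23$ give
$$g_p(s)\ge-c_1w-(1-c_1)w^2\ge-\tfrac{2w+w^2}3=R_2(s)\ge R_{\alpha'}(s).$$
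For $s\ge1$, we have $g_p(s)\ge-1\ge R_{\alpha'}(s)$. For $s<0$, use $g_p(s)\ge g_p(|s|)$ and the evenness of $R_{\alpha'}$.

**(iii)** There is $\tau\in(0,\frac12)$ with $0<g_p(\tau)<R_\alpha(\tau)$. The function $\ln\tau/\ln(1-\tau)$ is continuous and strictly monotone, so a small perturbation of $\tau$ makes it rational. This provides $\mu$. Choose a rational $\beta$ with
$$g_p(\tau)<\frac\beta{1-\beta}<R_\alpha(\tau).$$
The left inequality says that $\mathbb E\,g_p(\xi)<0$. The right one rearranges to $(1-\beta)\tau^2+\beta<\alpha^{-2}$. ∎

### B.2 Proof of Lemma 2

**Capping the potential.** Let $\tilde\phi(a)=\phi(a)$ for $|a|\le4.5$, and $\tilde\phi(a)=K$ otherwise. We claim that (1) holds with $\tilde\phi$ for every draw, including those in step 1.

After any draw, $|u_j-w|\le3+\frac54<4.5$. In step 2 we have $|u_j|\le8$, so $\tilde\phi(u_j)\ge\phi(u_j)$ and (1) is preserved. In step 1 we have $|u_j|\ge4.75$, so $\tilde\phi$ falls from $K$ to at most $K-\nu$. This proves the claim. Put $\Phi(u)=\sum_j\tilde\phi(u_j)$.

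**Summing over comparators.** Number all the draws $1,\dots,m$, so that $\mathrm{Cost}\le m<\infty$. Let $x_{[i]}$ be the trajectory point at draw $i$, and let $\hat x_{[i]}$ be the copy after that draw, with $\hat x_{[0]}=0$.

An *$i$-path* is a sequence $y_0=0,y_1,\dots,y_i$ in the grid $(2\epsilon/\sqrt d)\mathbb Z^d$ with $\|y_l-x_{[l]}\|\le1+\epsilon$ for $1\le l\le i$. Each coordinate of $y_l$ has at most $M=2\sqrt d/\epsilon$ possible values. Let $|y|$ be the total number of coordinate changes along the path. Define
$$\omega=\frac{\nu e^{-K}}{2dM}<1,\qquad Y_i=e^{\nu i/2}\sum_{i\text{-paths }y}\omega^{|y|}e^{\Phi(y_i-\hat x_{[i]})},\qquad Y_0=1.$$

Condition on the history just before draw $i$, including the fact that this draw occurs. The set of $i$-paths is then fixed, so (1) applies to every term. In extending an $(i-1)$-path, each changed coordinate contributes a factor $\omega$ and raises $\Phi$ by at most $K$. Therefore
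$$\mathbb E[Y_i\mid\text{history}]\le e^{-\nu/2}(1+M\omega e^K)^d\,Y_{i-1}\le Y_{i-1}.$$
So $Y_{\min(i,m)}$ is a nonnegative supermartingale, and Fatou's lemma gives $\mathbb E\,Y_m\le1$.

Round an optimal comparator coordinatewise to the grid, and read it at the times of the draws. Rounding moves each point by at most $\epsilon$ and creates no changes. The result is an $m$-path with $|y|\le\mathrm{OPT}$. Since $\Phi\ge0$,
$$\tfrac\nu2m-\mathrm{OPT}\cdot\ln\tfrac1\omega\le\ln Y_m\le Y_m-1.$$
Taking expectations proves the lemma. ∎

### B.3 Proof of Theorem 1(a)

Take $\tau,\beta,\mu,\xi$ from Lemma 1(iii). Write $\beta=n_0/(n_0+n_1)$ with positive integers $n_0,n_1$. By Cauchy–Schwarz,
$$\mathbb E[2\xi-1]\le-(1-2/\alpha)<0.\tag{3}$$
Put $\kappa=(1-\beta)(1-\tau)^2$, and fix constants $Z_0,Z_1$ with
$$\kappa\alpha^2<Z_0<Z_1<\kappa/\mathbb E\,\xi^2.$$
Let $a=1/\ln d$ and $b=B/\sqrt d$, where $B$ is a large constant. Throughout, $d$ is sufficiently large in terms of these constants.

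**The trajectory.** We maintain a comparator $y$, initially zero, and write $u=y-\hat x$. Call a coordinate *active* if $b\le|u_j|\le a$. Let $Z$ be the current sum of $u_j^2$ over active coordinates. At each time, do the following.

1. *Reset.* If $Z>Z_1$, set $y=\hat x$.
2. *Insert.* If $Z\le Z_0$, add $a$ to one coordinate of $y$ at which $u_j=0$.
3. *Form groups.* Split the active coordinates with each signed value of $u_j$ into sets of size $n_1$, leaving fewer than $n_1$ over. Add to each set $n_0$ unused coordinates with $u_j=0$, called decoys.
4. *Choose the residual.* On a group whose active value is $w$, put $v_j=w/(1-\tau)$, including on its decoys. On leftover active coordinates, put $v_j=2u_j$. Elsewhere put $v_j=u_j$. Present $x_t=\hat x+v$.

Let $z=v-u=x_t-y$. For a uniform member $j$ of a group, $z_j/v_j$ has the law of $\xi$. Sending coordinate $j$ replaces $u_j$ by $-z_j$, with these effects:

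| Coordinate | Before | After |
|---|---|---|
| Active, in a group | $w$ | $-\tau w/(1-\tau)$ |
| Decoy in that group | $0$ | $-w/(1-\tau)$ |
| Leftover active | $w$ | $-w$ |
| Any other | $w$ | $0$ |

**Validity.** We argue by induction on time. By the table, every nonzero $|u_j|$ lies in $a\mu^{\mathbb Z}\cap[\tau b,2a]$. The leftover coordinates therefore contribute at most $2n_1a^2/(1-\mu^2)=o(1)$ to $Z$.

On each group,
$$\sum v_j^2=\kappa^{-1}\sum u_j^2,\qquad\sum z_j^2=\mathbb E\,\xi^2\sum v_j^2.$$
After steps 1 and 2 we have $Z\le Z_1$. Hence $\|z\|^2\le Z_1\mathbb E\,\xi^2/\kappa+o(1)<1$, so $y$ is a valid comparator.

After the encoder acts, $\|u\|\le\alpha+1$. Thus $u$ has at most $(\alpha+1)^2d/(\tau B)^2$ nonzero entries. For large $B$, this leaves enough zero coordinates for the next insertion and all the decoys.

Let $I$ and $J$ count the insertions and resets up to time $N$. At a time without an insertion, $\|v\|^2\ge(Z_0-o(1))/\kappa>\alpha^2$, so the encoder must transmit. Consequently,
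$$I+\mathrm{Cost}\ge N,\qquad\mathrm{OPT}\le I+dJ.\tag{4}$$

**Resets are rare.** Permutations within groups fix $v$. Condition on the past, on the selected coordinates outside the groups, and on the number selected in each group. By Definition 3, the selections within the groups are then independent uniform subsets.

Selecting a member $j$ of a group changes $Z$ by at most $z_j^2-u_j^2=v_j^2(2z_j/v_j-1)$. Other selections leave $Z$ unchanged. Let $\lambda=(1-2/\alpha)/(4a^2)$. On a group, $s=\lambda v_j^2$ is at most $1-2/\alpha$. Fact 1 and (3) give
$$\mathbb E\,e^{s(2\xi-1)}\le1-s(1-2/\alpha)+s^2\le1.$$
By Fact 2, the encoder's action does not increase $e^{\lambda Z}$ in expectation.

An insertion raises $e^{\lambda Z}$ by at most $e^{\lambda(Z_0+a^2)}$. A reset lowers it by at least $e^{\lambda Z_1}-1$. It starts at $1$ and is never smaller. Since $\lambda=\Theta(\ln^2d)$,
$$\mathbb E\,J\le\frac{e^{\lambda(Z_0+a^2)}}{e^{\lambda Z_1}-1}\,\mathbb E\,I\le d^{-2}\,\mathbb E\,I.\tag{5}$$
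In particular, $\mathbb E\,\mathrm{OPT}\le2\,\mathbb E\,I$.

**Insertions are expensive.** Define
$$h(w)=|\mu w/a|^p-|\mu w/a|^2,\qquad\Psi=\sum_jh(u_j)\le d.$$
An insertion raises $\Psi$ by $h_0=\mu^p-\mu^2>0$, and a reset lowers it by at most $d$. Transmissions have the following effects.

- A uniform member of a group changes $\Psi$ in expectation by
$$-|\mu v_j/a|^p\,\mathbb E\,g_p(\xi)-|\mu v_j/a|^2\,\mathbb E[2\xi-1]\ge0.$$
- A leftover coordinate leaves $\Psi$ unchanged.
- A coordinate with $|u_j|>a$ has $|u_j|\ge a/\mu$, so $h(u_j)\le0$. Zeroing it does not lower $\Psi$.
- A coordinate with $0<|u_j|<b$ lowers $\Psi$ by at most $(b/a)^p$, and costs one transmission.

Summing over time and using (5), we obtain
$$\mathbb E\,\mathrm{Cost}\ge(a/b)^p\big(\tfrac12h_0\,\mathbb E\,I-d\big).$$

If the encoder is $\rho$-competitive, then $\mathbb E\,\mathrm{Cost}\le2\rho\,\mathbb E\,I+A$. By (4), $\mathbb E\,I\to\infty$ as $N\to\infty$. Hence
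$$\rho\ge\tfrac14h_0(a/b)^p=\Omega\big((\sqrt d/\ln d)^p\big).\qquad∎$$

### B.4 Proof of Theorem 1(b)

EXACT($p$) sends exact values and treats the coordinates symmetrically, so it is an exact sparsifier. Take $\alpha'$ from Lemma 1(ii), and choose $\epsilon\in(0,\frac14]$ with $\alpha'(1+\epsilon)<\alpha$. Put
$$\kappa=\frac{1-(\alpha'(1+\epsilon)/\alpha)^2}{\alpha'^2-1}\in(0,\tfrac13),\qquad\lambda=\kappa/6,\qquad\phi(a)=\lambda|a|^p.$$

Consider a draw in step 2, and let $z=v-u$ with $\|z\|\le1+\epsilon$. The sums below run over $j$ with $v_j\ne0$. Selecting $j$ changes $\phi(u_j)$ by $-\lambda|v_j|^pg_p(z_j/v_j)$. Here $|v_j|^p\le6^{p_0}<3$, so the change has absolute value at most $1$. Since $\|v\|>\alpha$, Lemma 1(ii) gives
$$\sum_jv_j^2\,g_p(z_j/v_j)\ge\frac{\|v\|^2-\alpha'^2\|z\|^2}{\alpha'^2-1}\ge\kappa\|v\|^2.$$

Let $P=\sum_j|v_j|^{2-p}$. By Hölder's inequality, $P\le d^{p/2}\|v\|^{2-p}\le d^{p/2}\|v\|^2$. By Fact 1, the left side of (1) is at most
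$$1-\frac{(\lambda\kappa-3\lambda^2)\|v\|^2}P\le1-\frac{\kappa^2}{12}d^{-p/2}.$$
Apply Lemma 2 with $\nu=\kappa^2d^{-p/2}/12$ and $K=O(1)$. Letting $p$ approach $p(\alpha)$ from both sides in (a) and (b) gives the exponent in Theorem 1. ∎

### B.5 Proof of Theorem 2

**(a)** Let $\ell=\lceil\log_3(2\sqrt d)\rceil$, and define
$$D(a)=\mathrm{wt}\big(\lfloor3^\ell a+\tfrac12\rfloor\big).$$
Then $D(0)=0$, and $D(a)=O(\log d)$ for $|a|\le8$.

Consider a draw in step 2, with $w=\pm3^e$. Since $3^e>|v_j|/2\ge3^{-\ell}$, the integer $k=e+\ell$ is nonnegative. Fact 3(i) gives $D(u_j-w)-D(u_j)\in\{-1,1\}$.

Let $z=v-u$, and suppose $|z_j|<|v_j|/4$. Then $u_j$ has the sign of $w$, and
$$\tfrac12 3^k<3^\ell|u_j|<\tfrac52 3^k.$$
Both endpoints are half-integers, so rounding to a nearest integer preserves these inequalities. Fact 3(ii) gives $D(u_j-w)=D(u_j)-1$.

Take $\epsilon=1/50$. The entries eligible for sampling have total squared magnitude at least $\alpha^2-1\ge35$. Those with $|z_j|\ge|v_j|/4$ have total squared magnitude at most $16(1+\epsilon)^2$. So $D$ increases with probability less than $0.48$.

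With $\lambda=\frac12\ln\frac{13}{12}$ and $\phi=\lambda D$, the left side of (1) is at most
$$0.48e^\lambda+0.52e^{-\lambda}=\sqrt{0.9984}<1.$$
Lemma 2 applies with an absolute constant $\nu$ and $K=O(\log d)$.

**(b)** Let $r=\lfloor\log_b(d/2)\rfloor$ and $a_s=\alpha\sqrt{8/(rb^s)}$. Take $M\ge d$ and $N=M+d$. The trajectory starts from zero.

For $i=1,\dots,M$, an *episode* begins at time $i$ on coordinate $1+(i\bmod d)$. It has stages $s=1,\dots,r$, and stage $s$ lasts $b^s$ steps. At the first step of stage $s$, the coordinate moves by $\pm a_s$, with an independent uniform sign. There are no other moves. An episode lasts at most $2b^r\le d$ steps, so episodes on the same coordinate do not overlap.

Let the comparator jump to the final value at the start of each episode. During stage $s$, its error on that coordinate is at most $2a_{s+1}$. At most $b^s$ episodes are in stage $s$ at any time. Hence
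$$\|x_t-y_t\|^2\le\sum_{s=1}^r4b^sa_{s+1}^2=32\alpha^2/b\le\tfrac12,$$
and $\mathrm{OPT}\le M$.

Call a stage *hard* if its move leaves the coordinate at distance at least $a_s$ from the preceding copy. Each stage is hard with probability at least $\frac12$. A hard stage during which the coordinate is never sent contributes at least $b^sa_s^2=8\alpha^2/r$ to
$$\sum_t\|x_t-\hat x_t\|^2\le2\alpha^2M.$$
There are at most $Mr/4$ such stages. Thus $\mathbb E\,\mathrm{Cost}\ge Mr/2-Mr/4$. Let $M\to\infty$. ∎

### B.6 Proof of Theorem 3

Let $\rho=d^{1/\alpha^2}/e\ge1$ and $v_j=\alpha/\sqrt{j\ln d}$. Then $\|v\|>\alpha$, so $q=\mathcal C(v)$ has a support $S$ of size $k\ge1$.

Remove the $m=\lfloor k/\rho\rfloor$ smallest indices from $S$, and call the remaining set $F$. Since $m+1>k/\rho$,
$$\sum_{j\in F}v_j^2\le\frac{\alpha^2}{\ln d}\sum_{i=m+1}^k\frac1i\le\frac{\alpha^2(1+\ln\rho)}{\ln d}=1.$$

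Let $v'$ be $v$ with its signs reversed on $S$, so that $\mathcal C(v')=-q$. Present $x_t=v$ at odd times and $x_t=q+v'$ at even times. The copy alternates between $q$ and $0$, and $\mathrm{Cost}=kN$.

Let $y_t$ equal zero on $F$ and $x_t$ elsewhere. This is a valid comparator because $|q_j-v_j|\le|v_j|$. The trajectory is constant outside $S$, so $\mathrm{OPT}\le d+mN\le d+kN/\rho$. Let $N\to\infty$. ∎

### B.7 Proof of Corollary 1

The communication bound is Theorem 2(a). For the rate, we use the original units. Let the columns of $X$ be the local models, and let every column of $\bar X$ be their average. Put $D_t=(\mathbb E\|X^{(t)}-\bar X^{(t)}\|_F^2)^{1/2}$.

By Minkowski's inequality, a gradient step raises $D_t$ by at most $\eta G\sqrt n$. A consensus step maps $X$ to $XW+(\hat X-X)(W-I)$, where $\|\hat X-X\|_F\le\eta\sqrt{nc}$. It preserves the average. The values $D,D'$ after consecutive consensus steps therefore satisfy
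$$D'\le(1-\delta)(D+\eta HG\sqrt n)+2\eta\sqrt{nc}.$$
By induction, they are at most $\eta\sqrt n\,((1-\delta)HG+2\sqrt c)/\delta$. Adding at most $H$ further gradient steps gives
$$D_t\le\eta\sqrt n\,(HG+2\sqrt c)/\delta\quad\text{for all }t.$$

For $\eta\le1/(8L)$, the descent inequality of [SDGD19, Section 4.2] states that
$$\mathbb Ef(\bar x^{(t+1)})\le\mathbb Ef(\bar x^{(t)})-\frac\eta4\mathbb E\|\nabla f(\bar x^{(t)})\|^2+\frac{L\eta^2\sigma^2}n+\Big(\frac{\eta L^2}{2n}+\frac{2L^3\eta^2}n\Big)D_t^2.$$
Its only requirement on communication is that the average is preserved. The last coefficient is at most $3\eta L^2/(4n)$. Sum over $t$ and divide by $\eta T/4$. ∎

### B.8 Proof of Proposition 1

Choose a smooth curve $\Gamma:\mathbb R\to\mathbb R^d$ with $\Gamma(0)=0$ and $\Gamma(t)=x_t$ for $t=1,\dots,N$. Put $V(s)=H(\Gamma(s+1/H)-\Gamma(s))$, and define
$$\Psi(x,\zeta s)=\langle V(s),x-\Gamma(s)\rangle+\int_0^s\big(\langle V(r),\Gamma'(r)\rangle+\zeta^2\big)\,dr.$$
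At the point $(\Gamma(s),\zeta s)$, its gradient is $(V(s),\zeta)$.

Multiply $\Psi$ by a fixed smooth, compactly supported function equal to $1$ near these points for $0\le s\le N$. The first and second derivatives of the product $\tilde\Psi$ are bounded by a constant $A$ independent of $H$. Set
$$f(\cdot)=-\frac{\theta^2}{\eta H}\tilde\Psi(\cdot/\theta).$$

One gradient step maps $\theta(\Gamma(s),\zeta s)$ to the same expression at $s+1/H$. The gradient of $f$ has norm at most $A\sqrt c/(\alpha H)$, and its Hessian has norm at most $A/(\eta H)=A\sqrt{N/(nH)}$. Both are at most $1$ for large $H$. ∎
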